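# QUADRATIC PROBLEMS WITH TWO QUADRATIC CONSTRAINTS: ITERATED CONVEX QUADRATIC RELAXATIONS AND THE LAGRANGIAN BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex quadratic relaxation of a problem with two quadratic constraints replaces a pair of quadratics by the extreme convex members of their pencil. We ask what is obtained when this step is repeated on its own output. We assume a Slater point, linearly independent Hessians and a strictly convex Lagrangian for some multipliers. For two ellipsoids of sufficiently similar shape and a nondegenerate objective, the bounds converge geometrically to the Lagrangian bound. For other ellipsoids they can stall below it, even under strong duality. With two variables and a strictly concave objective, a determinant inequality separates the two behaviours exactly. If the iteration is started from suitable linear combinations of the given functions, it always converges geometrically, for any number of constraints. In all these convergent cases, finitely many rounds solve the problem whenever an optimal Lagrangian is strictly convex.

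**Mathematics Subject Classification.** 90C20, 90C22, 90C26, 37E10.

*Keywords.* Quadratically constrained quadratic programming, convex quadratic relaxation, CDT problem, closure, circle maps.

## 1. INTRODUCTION

The subject of this paper is the problem

$$
\begin{aligned}
p^*:=\inf\quad & q_1(x):=x^TAx+2a^Tx\\
\text{s.t.}\quad & q_2(x):=x^TBx+2b^Tx+\beta\le 0,\\
& q_3(x):=x^TCx+2d^Tx+\gamma\le 0,
\end{aligned}\tag{P}
$$

with symmetric $A,B,C\in\mathbb R^{n\times n}$. For $B,C\succ0$ it is the Celis–Dennis–Tapia (CDT) problem [3]. Its Lagrangian dual value $d^*$ equals, under standard assumptions, the value of its semidefinite optimization (SDO) relaxation [6, 15]. Ai and Zhang [1] characterized the CDT instances with $p^*=d^*$.

With one constraint, the SDO-relaxation can be replaced by a much simpler operation. One generalized eigenvalue problem gives the extreme convex members of the pencil $q_1+\lambda q_2$, and these yield an exact convex reformulation [9, 10, 14]. Yıldıran [16] obtained a related description of the convex hull of two quadratic inequalities. Hamdi, Taati and Almaadeed [8] applied the operation to the pair $(q_1,q_2)$ in (P) and retained a convex $q_3$. They proved that exactness of the resulting convex quadratic relaxation (CQR) implies strong duality. They also asked for simple relaxations that are exact more often.

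The construction in [8] uses the operation once. Its output consists of quadratic functions, which can be paired with $q_1$, $q_2$ or $q_3$ and convexified again. This gives a hierarchy of CQRs with values $p_1\le p_2\le\dots\le d^*$. As with closures in integer programming, one may ask whether the limit is the best that aggregation can give. Does $p_k$ tend to $d^*$?

Under the assumptions of Section 2, we prove the following.

1. For the CDT problem, $d^*-p_k$ decays geometrically if $B$ and $C$ are close enough to proportional, and $A$ is either definite or satisfies a nondegeneracy condition (Theorem 3.3).
2. For general (P), and for any number of constraints, geometric convergence can always be enforced by a linear change of the starting functions (Theorem 3.4).
3. For the CDT problem with $A\prec0$, the iteration can stall if $-A$, $B$ and $C$ violate all three triangle inequalities and the multiplier set is not polyhedral (Theorem 4.1).
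4. For the CDT problem with $A\prec0$ and $n=2$, convergence for all lower-order terms is equivalent to $\Delta^2\le4\det A\det B\det C$. Here $\Delta$ is the determinant formed by the entries of the three matrices (Theorem 4.2).

For $n\ge3$ we do not obtain a necessary and sufficient condition.

The proofs view convexification as a map on the boundary of the cone of convex combinations of the three functions. Maps of this kind, defined by chords of a convex curve, go back to John [11]. The expansion of gaps in Section 3 follows an idea of Duminy for groups of circle diffeomorphisms (see [12]). Our maps need not be smooth, and convexity of the largest eigenvalue takes the place of his distortion estimates. Theorem 4.1 is a ping-pong argument. The group theory behind Theorem 4.2 is classical [7], and we include a proof for completeness.

Section 2 defines the iteration. Section 3 treats convergence. Section 4 treats failure and compares the results with earlier work.

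**Notations.** For $N\succ0$, $\lambda_{\min}(X,N)$ and $\lambda_{\max}(X,N)$ are the extreme eigenvalues of $N^{-1}X$. If $X$ is definite, $\kappa(X,N)\ge1$ is the ratio of the larger of their moduli to the smaller. The letter $c$ denotes positive constants that may change from line to line.

## 2. ITERATED CONVEX QUADRATIC RELAXATIONS

We use two assumptions.

**Assumption 2.1.** *The matrices $A,B,C$ are linearly independent, and $A+\hat\lambda B+\hat\mu C\succ0$ for some $\hat\lambda,\hat\mu\ge0$.*

**Assumption 2.2.** *Some $\hat x$ satisfies $q_2(\hat x)<0$ and $q_3(\hat x)<0$.*

For $w\in\mathbb R^3$, put $q_w=\sum_iw_iq_i$. We identify $w$ with the matrix $w_1A+w_2B+w_3C$ and set

$$
K=\{w: w_1A+w_2B+w_3C\succeq0\},\qquad \Gamma=\{(1,\lambda,\mu)\in K:\lambda,\mu\ge0\}.
$$

The cone $K$ contains no line, its interior consists of its positive definite members, and its boundary rays form a circle. With $g(w)=\inf_xq_w(x)$ we have $d^*=\max_\Gamma g$. The maximum is attained, since $g$ is upper semicontinuous and $g(w)\le q_w(\hat x)$ makes its superlevel sets in $\Gamma$ compact.

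Every finite set $W\subset K\setminus\{0\}$ defines a CQR, in which $y_i$ stands for $q_i(x)$:

$$
p(W):=\inf_{x,y}\ \{y_1:\ q_w(x)\le w^Ty\ \ (w\in W),\ \ y_2\le0,\ y_3\le0\}.\tag{P$_W$}
$$

The relaxations of [8] correspond to $W=\{(1,\lambda',0),(1,\lambda'',0),(0,0,1)\}$, where $[\lambda',\lambda'']=\{\lambda\ge0:A+\lambda B\succeq0\}$. If $\lambda''=\infty$, the second vector is $(0,1,0)$.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, $p(W)=\sup\{g(w):w\in\Gamma\cap\operatorname{cone}W\}$.*

*Proof.* Choose $y^0$ with $w^Ty^0>0$ on $K\setminus\{0\}$. For small $\varepsilon>0$, the point $x=\hat x$, $y_i=q_i(\hat x)+\varepsilon y_i^0$ is strictly feasible. Hence the convex problem (P$_W$) has no duality gap. Its Lagrangian is $y_1+\sum\alpha_w(q_w(x)-w^Ty)+\lambda y_2+\mu y_3$. This is bounded below in $y$ exactly when $\sum\alpha_ww=(1,\lambda,\mu)$, and its infimum is then $g(1,\lambda,\mu)$. $\square$

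Suppose that the plane spanned by two independent matrices contains some $N\succ0$, and let $X$ be a second generator of that plane. The plane contains exactly two rays of $\partial K$, namely

$$
X-\lambda_{\min}(X,N)N\qquad\text{and}\qquad\sigma_N(X):=\lambda_{\max}(X,N)N-X.\tag{2.1}
$$

We say that *convexifying the pair* generates these rays. If the plane contains no positive definite matrix, nothing is generated. On the rays of $\partial K$, the map $\sigma_N$ is a continuous involution.

Fix a basis of $\operatorname{span}\{A,B,C\}$, called the *base*. Unless stated otherwise, it is $\{A,B,C\}$. Let $W_0=\emptyset$. We obtain $W_{k+1}$ by adding to $W_k$ the unit vectors of all rays generated by pairs taken from $W_k$ and the base. Signs and scalings of the base matrices play no role.

Two members of $W_k$ generate nothing new, so $|W_k|\le3\cdot2^k$. The sets $W_k$ depend only on the Hessians. We put

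$$
p_k=p(W_k),\qquad \delta_k=\max\{\operatorname{dist}(w,W_k):w\in\partial K,\ \|w\|=1\},\qquad\Lambda=\overline{\textstyle\bigcup_kW_k}.
$$

In the setting of [8] with $C\succ0$, Lemma 2.3 shows that $p_1$ is at least the value of the CQR of [8].

**Proposition 2.4.** *Let Assumption 2.1 hold.*

(i) *If Assumption 2.2 holds and $\delta_k\to0$, then $0\le d^*-p_k\le c\,\delta_k$ for large $k$. If, moreover, some maximizer of $g$ on $\Gamma$ is positive definite, then $p_k=p^*$ for large $k$. In that case the $x$-part of every solution of the relaxation is the unique solution of (P).*

(ii) *Suppose that $\Lambda$ is nowhere dense in the circle of boundary rays and that $\Gamma$ is not a polyhedron. Then there are $a,b,d,\beta,\gamma$ satisfying Assumption 2.2 for which $g$ has a positive definite maximizer and $\sup_kp_k<d^*=p^*$.*

*Proof.* (i) Let $w^*$ maximize $g$ on $\Gamma$, and let $w^0\in\Gamma$ be the centre of a ball of radius $\rho$ in $K$. For $0<\tau\le1$, the ball of radius $\tau\rho$ about $v=(1-\tau)w^*+\tau w^0$ lies in $K$.

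Suppose $v\notin\operatorname{cone}W_k$. Then a unit vector $z$ satisfies $z^Tv>0\ge z^Tw$ for all $w\in W_k$. Since $K$ contains no line, $v+\tau\rho z$ is a sum of two vectors of $\partial K$ with uniformly bounded norms. Therefore $\tau\rho<z^T(v+\tau\rho z)\le c\,\delta_k$.

It follows that $v\in\operatorname{cone}W_k$ when $\tau\ge c\,\delta_k/\rho$. Concavity of $g$ and Lemma 2.3 give $d^*-p_k\le\tau(d^*-g(w^0))$, which proves the estimate.

If $w^*$ is positive definite, take $w^0=w^*$ to get $w^*\in\operatorname{cone}W_k$ for large $k$. Let $x^*$ be the unique minimizer of $q_{w^*}$. The derivatives of $g$ at $w^*$ in $\lambda$ and $\mu$ are $q_2(x^*)$ and $q_3(x^*)$. Hence $x^*$ is feasible and complementary, and $p_k=d^*=p^*$. Any solution of the relaxation satisfies $q_{w^*}(x)\le w^{*T}y\le y_1=d^*$, which forces $x=x^*$.

(ii) The extreme points of $\Gamma$ form an infinite semialgebraic set. They therefore include an arc with $\lambda,\mu>0$, and this arc consists of extreme rays of $K$. One of these rays lies outside $\Lambda$, and hence outside the closed cone generated by $\Lambda$. So does a nearby positive definite $w^*=(1,\lambda^*,\mu^*)\in\Gamma$.

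Take independent vectors $b,d$, and set $\beta=\gamma=0$ and $a=-\lambda^*b-\mu^*d$. Assumption 2.2 holds. We have $g(w^*)=0=p^*$. For every other $w\in\Gamma$ we have $g(w)<0$, because $q_w$ has a nonzero linear term. By compactness of the superlevel sets, the supremum of $g$ on $\Gamma\cap\operatorname{cone}\Lambda$ is negative. $\square$

## 3. CONVERGENCE TO THE LAGRANGIAN BOUND

We first let $B,C\succ0$ and put $\kappa=\kappa(C,B)>1$. After scaling $C$, we can write

$$
C=B-\theta P,\qquad\theta=1-1/\kappa,\qquad\lambda_{\min}(P,B)=0,\quad\lambda_{\max}(P,B)=1.
$$

The pair $(B,C)$ generates $P$ and $Q:=B-P$. We consider two conditions.

**Condition 1.** $A$ is definite and $(\kappa-1)+(\kappa-1)^2\kappa(A,B)^2<1$.

**Condition 2.** $A$ is indefinite, its restriction to $\operatorname{Null}(P)$ is definite, and $\kappa<\kappa_0$. The number $\kappa_0>1$ depends only on $A,B,P$ and is given in the proof of Lemma 3.2.

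For example, Condition 1 holds if $A$ is definite and both condition numbers are at most $1.48$.

Put $\varphi(s)=\lambda_{\min}(A+sP,B)$ and $\psi(s)=\lambda_{\max}(A+sP,B)$. Both functions are nondecreasing and $1$-Lipschitz, $\varphi$ is concave, and $\psi$ is convex. The differences $\varphi(s)-\min\{s,0\}$ and $\psi(s)-\max\{s,0\}$ are bounded. By linear independence, $\psi(s)-\varphi(s)\ge c(1+|s|)$. The functions differentiated below are semialgebraic, so their derivatives exist outside finite sets.

Sorting the rays of $\partial K$ by the sign of the coefficient of $A$, we see that they are $P$, $Q$ and

$$
U(s)=A+sP-\varphi(s)B,\qquad L(s)=\psi(s)B-A-sP\qquad(s\in\mathbb R).
$$

Let $Z_k$ be the set of $s$ for which the ray $U(s)$ belongs to $W_k$.

**Lemma 3.1.** *Let Assumption 2.1 hold and let $B,C\succ0$. The equation*

$$
f(s)-\theta\psi(f(s))=s-\theta\varphi(s)\tag{3.1}
$$

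*defines a convex increasing bijection $f$ of $\mathbb R$ with slopes in $[1/\kappa,\kappa]$. Put $\ell(s)=f(s)-s$ and $\nu(I)=\int_I ds/\ell(s)$. Then:*

(i) *$s\in Z_k$ implies $f(s),f^{-1}(s)\in Z_{k+2}$;*

(ii) *$c(1+|s|)\le\ell(s)\le(\kappa-1)(\psi(s)-\varphi(s))$;*

(iii) *$\nu(f(I))\le\nu(I)$ for every interval $I$.*

*Proof.* The function $s-\theta\varphi(s)$ is convex, the function $t-\theta\psi(t)$ is concave, and both have slopes in $[1/\kappa,1]$. This gives the first assertion.

The map $\sigma_B$ exchanges $U(s)$ and $L(s)$. The sum $U(s)+L(t)=(s-t)P+(\psi(t)-\varphi(s))B$ is a multiple of $C$ exactly when $t=f(s)$. So $\sigma_C$ exchanges $U(s)$ and $L(f(s))$, which proves (i).

Since $\psi>\varphi$, we have $\ell>0$. Now (ii) follows from $\ell(s)=\theta(\psi(f(s))-\varphi(s))$ and $\psi(s)\le\psi(f(s))\le\psi(s)+\ell(s)$. Finally, convexity gives $f'(s)\ell(s)\le f(f(s))-f(s)=\ell(f(s))$, which is (iii). $\square$

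Thus the two constraints move intervals to the left without shrinking them in the measure $\nu$. The next lemma shows that the objective sends intervals back to the right and expands them.

**Lemma 3.2.** *In the setting of Lemma 3.1, let Condition 1 or 2 hold. After multiplying $A$ by a nonzero scalar, there are an interval $D=(s_1,f(s_1))$ with endpoints in $Z_4$ and a continuous strictly monotone map $h:D\to(\sup D,\infty)$ with the following properties:*

(i) *$h(s)\in Z_k$ implies $s\in Z_{k+1}$;*

(ii) *for some $E_0>1$, and outside a finite set,*

$$
E(s):=\frac{|h'(s)|\,\ell(s)}{\ell(h(s))}\ \ge\ \max\{E_0,\ c(1+|h(s)|)\}.
$$

*Proof.* We may assume that $A$ is positive definite on $\operatorname{Null}(P)$. Then $A+sP\succ0$ for large $s$, so $\varphi$ has a finite positive limit at $+\infty$ and a unique zero $s_0$. The pair $(P,A)$ generates $U(s_0)=A+s_0P$. Hence $s_0\in Z_2$ and $f^{\pm1}(s_0)\in Z_4$.

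Put $r(s)=\varphi(s)/s$ and $\omega=|s-s_0|$. Under each condition we shall choose $D$ with endpoint $s_0$, and a number $t_1\ge\max\{0,\sup D\}$, such that

$$
0\le t\varphi'(t)<\varphi(t)\quad(t>t_1),\qquad r(s)>0\ \text{ and }\ t_1r(s)<\varphi(t_1)\quad(s\in D).\tag{3.2}
$$

Then $r$ decreases strictly to $0$ on $(t_1,\infty)$, and we define $h(s)>t_1$ by $r(h(s))=r(s)$. Both $U(s)$ and $U(h(s))$ lie on the line $t\mapsto A+t(P-r(s)B)$, whose member at $t=t_1$ is positive definite. This proves (i).

By (3.2), $|t\,r'(t)|\le r(t)$ for $t>t_1$. Together with Lemma 3.1(ii), this gives

$$
\frac{|h'(s)|}{h(s)}\ge\frac{|r'(s)|}{r(s)},\qquad\frac{\ell(h)}{h}\le(\kappa-1)\Big(1+\frac{\psi(0)-\varphi(0)}{h}\Big).\tag{3.3}
$$

*Condition 1.* Scale $A$ so that $\varphi(0)=1$ and $\psi(0)=\kappa':=\kappa(A,B)$. Then $s_0\le-1$. Take $D=(f^{-1}(s_0),s_0)$ and $t_1=0$. Concavity of $\varphi$ gives (3.2).

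By (3.1), the length of $D$ satisfies $|D|\le\theta(\kappa'+|D|)$, so $\omega\le(\kappa-1)\kappa'$ on $D$. Also $|\varphi(s)|\le\omega\varphi'(s)\le\omega$ on $D$. Hence

$$
-\frac{r'(s)}{r(s)}\ge\frac1\omega-\frac1{|s|}=\frac{|s_0|}{\omega|s|},\qquad h=\frac{\varphi(h)}{r(s)}\ge\frac{|s|}{\omega}.
$$

Moreover $\ell(s)\ge\omega$, because $f(s)>s_0$. Substituting in (3.3) and using $|s|=|s_0|+\omega$, we obtain

$$
E(s)\ge\frac{|s_0|}{(\kappa-1)(|s_0|+\kappa'\omega)}\ge\frac1{(\kappa-1)+(\kappa-1)^2\kappa'^2}>1.
$$

*Condition 2.* Here $s_0>0$. Since $\varphi$ is concave and bounded above, $t\varphi'(t)\to0$ as $t\to\infty$. Choose $t_1>\max\{s_0,\psi(0)-\varphi(0)\}$ satisfying the first part of (3.2).

As $s\downarrow s_0$, we have $r(s)\to0$ and $\omega r'(s)/r(s)\to1$. Choose $\omega_0\in(0,t_1-s_0)$ such that $r(s)<r(t_1)$ and $r'(s)/r(s)\ge1/(2\omega)$ on $(s_0,s_0+\omega_0)$. Set

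$$
\kappa_0=\min\{6/5,\ 1+\omega_0/\psi(s_0)\}.
$$

For $\kappa<\kappa_0$, Lemma 3.1(ii) shows that $D=(s_0,f(s_0))$ lies in $(s_0,s_0+\omega_0)$. On $D$ we have $\ell(s)\ge f(s)-f(s_0)\ge\omega/\kappa$. Now (3.3) gives $E(s)\ge1/(4\kappa(\kappa-1))>1$.

In both cases $r$ is strictly monotone on $D$, and so is $h$. Both $h$ and $\ell$ are bounded below on $D$ by positive constants, so the same estimates give $E(s)\ge c/\omega$. Concavity of $\varphi$ gives $r(s)\ge c\,\omega$ on $D$, so $h=\varphi(h)/r(s)=O(1/\omega)$. This completes (ii). $\square$

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, let $B,C\succ0$, and let Condition 1 or 2 hold. Then there is $\eta<1$, depending only on $A,B,C$, such that $\delta_k=O(\eta^k)$ and $d^*-p_k=O(\eta^k)$. If the dual problem has a solution with a positive definite Lagrangian Hessian, then the relaxation is exact after finitely many rounds and returns the solution of (P).*

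*Proof.* By Proposition 2.4 it suffices to bound $\delta_k$. Let $D_j=f^j(D)$ for $j\in\mathbb Z$. By Lemma 3.1(ii), the closures of these intervals cover $\mathbb R$, and $1+|s|\ge c\,\xi^{|j|}$ on $D_j$ for some $\xi>1$. By Lemma 3.2(ii), there is $\alpha>0$ such that

$$
E(s)\ge e^{\alpha(2j+1)}\quad\text{whenever }h(s)\in D_j.\tag{3.4}
$$

Only indices $j\ge1$ occur here.

We claim that every open interval $I\subset D$ disjoint from $Z_k$ satisfies

$$
\nu(I)\le c_0e^{-\alpha k},\qquad c_0=\frac{\nu(D)e^{3\alpha}}{1-e^{-2\alpha}}.
$$

We use induction on $k$. Let $j$ be the least index for which $h(I)$ meets $D_j$. If $k\le2j+4$, then (3.4) and Lemma 3.1(iii) give

$$
\nu(I)\le\sum_{i\ge j}e^{-\alpha(2i+1)}\nu(D)\le c_0e^{-\alpha k}.
$$

If $k\ge2j+5$, the interval $I'=f^{-j}(h(I))$ is disjoint from $Z_{k-2j-1}$. This set contains the endpoints of $D$, and $I'$ meets $D$, so $I'\subset D$. Moreover $\nu(I')\ge\nu(h(I))\ge e^{\alpha(2j+1)}\nu(I)$. The induction hypothesis for $I'$ proves the claim.

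Every point of $\overline D$ is thus within $O(e^{-\alpha k})$ of $Z_k$. Applying $f^j$, we see that every point of $\overline{D_j}$ is within $O(\kappa^{|j|}e^{-\alpha(k-2|j|)})$ of $Z_k$, provided $k-2|j|\ge4$. For a small fixed $\varepsilon>0$ and $|j|\le\varepsilon k$, this distance is $O(e^{-\alpha k/2})$.

The normalized vectors $U(s)$ and $L(s)$ are Lipschitz in $s$, and $L(s)$ is generated at most one round after $U(s)$. This handles the indices $|j|\le\varepsilon k$. For $|j|>\varepsilon k$, these vectors are within $O(1/|s|)=O(\xi^{-\varepsilon k})$ of the ray $P$ or $Q$, and both rays belong to $W_1$. $\square$

### 3.1. How to choose the base

We now drop all convexity assumptions and allow $m\ge2$ constraints. The definitions of Section 2, Lemma 2.3 and Proposition 2.4(i) carry over with $\mathbb R^{m+1}$ in place of $\mathbb R^3$, with the same proofs.

**Theorem 3.4.** *Consider a quadratic problem with $m\ge2$ inequality constraints and a Slater point. Let the Hessians $A_0$ of the objective and $A_1,\dots,A_m$ of the constraints be linearly independent. Suppose that $N=A_0+\sum\hat\lambda_iA_i\succ0$ for some $\hat\lambda\ge0$. Then, for every sufficiently small $\varepsilon>0$, the conclusions of Theorem 3.3 hold for the base*

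$$
N,\ N+\varepsilon A_1,\ \dots,\ N+\varepsilon A_m,
$$

*with $\eta$ depending only on this base. If $m=2$, it suffices that $-N\preceq6\varepsilon A_i\preceq N$ for $i=1,2$.*

*Proof.* In the last statement, $\kappa(N+\varepsilon A_i,N)\le7/5$. So the triple $(N+\varepsilon A_1,N,N+\varepsilon A_2)$ satisfies Condition 1. The bound on $\delta_k$ in Theorem 3.3 concerns only the three base matrices, so it applies.

Now let $m$ be arbitrary. Constants below do not depend on small $\varepsilon$. For a unit vector $u\in\mathbb R^m$, put $A(u)=\sum u_iA_i$ and $X(u)=A(u)-\lambda_{\min}(A(u),N)N$. This is a Lipschitz parametrization of the rays of $\partial K$. We use geodesic distance on the sphere.

The map $\sigma_N$ sends $u$ to $-u$. Reading (2.1) modulo $N$, we find that the two compositions of $\sigma_N$ with $\sigma_{N+\varepsilon A_i}$ are the mutually inverse maps

$$
G_i^\pm(u)=\frac{u\pm\varepsilon a_i(\mp u)e_i}{\|u\pm\varepsilon a_i(\mp u)e_i\|},\qquad a_i(u)=\lambda_{\max}(X(u),N+\varepsilon A_i).
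$$

Each costs two rounds. The functions $a_i$ are uniformly Lipschitz and lie between positive constants. Hence each $G_i^\pm$ is $(1+O(\varepsilon))$-Lipschitz.

*Steering.* Let $\tau$ be a unit tangent vector at $u$ pointing along a shortest arc to $e_1$. Some $i$ has $|\tau_i|\ge m^{-1/2}$. One of the maps $G_i^\pm$ then moves $u$ by $O(\varepsilon)$, with a component of at least $c\varepsilon$ along $\tau$.

Fix a large constant $R$. If $u$ is farther than $R\varepsilon$ from $e_1$, this move brings it closer by $c\varepsilon/2$ to the point of the arc at distance $R\varepsilon$ from $u$. By the triangle inequality, it also comes closer to $e_1$ by that amount. Therefore a composition $T_u$ of $O(1/\varepsilon)$ maps takes $u$ to within $R\varepsilon$ of $e_1$. Its inverse is $c_1$-Lipschitz, with $c_1$ independent of $u$ and $\varepsilon$.

*Contraction.* In the chart $z=(u_2,\dots,u_m)/u_1$, the map $G_1^+$ is

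$$
z\mapsto \frac{z}{1+\varepsilon a_1(-u)/u_1}.
$$

On a small fixed ball about $0$ its Lipschitz constant is at most $1-c\varepsilon$. So a cap of fixed radius $2r_0$ about $e_1$ is mapped into itself, and $(G_1^+)^j$ is $2(1-c\varepsilon)^j$-Lipschitz there. Choose $j=O(1/\varepsilon)$ with $2c_1(1-c\varepsilon)^j\le1/2$.

*Conclusion.* The point $e_1$ is generated in the first round, and $T_u^{-1}(e_1)$ is within $c_1R\varepsilon$ of $u$. For small $\varepsilon$, the generated points therefore form an $r_0$-net after $O(1/\varepsilon)$ rounds.

Suppose that they form a $\delta$-net with $\delta\le r_0$, and fix $u$. Since $G_1^-$ fixes $e_1$, the point $u'=(G_1^-)^jT_u(u)$ is within $O(\varepsilon)$ of $e_1$, hence within $r_0$ for small $\varepsilon$. If $v$ is a generated point within $\delta$ of $u'$, then $T_u^{-1}(G_1^+)^j(v)$ is within $\delta/2$ of $u$. So every further $O(1/\varepsilon)$ rounds halve $\delta$, and Proposition 2.4(i) applies. $\square$

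**Remark 3.5.** In the setting of [8] one can take $N=A+\hat\lambda B$. The first round then convexifies the planes spanned by $\{A,B\}$ and $\{N,C\}$. It is therefore at least as strong as the CQR of [8], even when $C\succeq0$ is singular.

## 4. FAILURE OF CONVERGENCE AND THE EXACT THRESHOLD IN THE PLANE

We return to the base $\{A,B,C\}$ and show that some restriction on the base is necessary.

**Condition 3.** $A\prec0$ and $B,C\succ0$. Moreover, there are positive multiples $N_1,N_2,N_3$ of $-A,B,C$ such that $N_i\not\preceq N_j+N_k$ whenever $\{i,j,k\}=\{1,2,3\}$.

**Theorem 4.1.** *Under Assumption 2.1 and Condition 3, the set $\Lambda$ is nowhere dense. If $\Gamma$ is not a polyhedron, there are lower-order terms satisfying Assumption 2.2 for which $\sup_kp_k<d^*=p^*$.*

*Proof.* Write $\sigma_i=\sigma_{N_i}$ and $X=v_1N_1+v_2N_2+v_3N_3$. Let $S_i$ be the closed set of boundary rays with $v_j+v_k\le0$.

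These sets are pairwise disjoint. Indeed, $X\in S_1\cap S_2$ gives $0\preceq X\preceq v_3(N_3-N_1-N_2)$. If $v_3=0$, then $X=0$. If $v_3<0$, then $N_3\preceq N_1+N_2$. If $v_3>0$, then $N_1\preceq N_3\preceq N_2+N_3$. All three cases are excluded.

By (2.1), $\sigma_i$ changes the signs of $v_j$ and $v_k$. So it maps the complement of $S_i$ into $S_i$.

We claim that each $X\in W_k$ lies in some $S_i$ with $\sigma_i(X)\in W_k$. A ray of $W_1$ has one zero coordinate and one negative coordinate, say $v_3=0$ and $v_2<0$. Then it lies in $S_1$, and its image under $\sigma_1$ is in $W_1$. Now let $X\in W_k\cap S_i$ be as in the claim. Any new ray obtained from $X$ is $\sigma_j(X)$ with $j\ne i$. It lies in $S_j$, and $\sigma_j$ maps it back to $X$. This proves the claim.

Three disjoint nonempty closed sets cannot cover a circle. Hence $\Lambda$ is a proper subset of the circle.

By Lemma 3.1, $f^j(s)\to\infty$ as $j\to\infty$, for every $s$. So every nonempty closed set invariant under the $\sigma_i$ contains $P$ and $Q$. By symmetry it contains $W_1$, and hence $\Lambda$. The topological boundary of $\Lambda$ is such a set, so $\Lambda$ has empty interior. Proposition 2.4(ii) completes the proof. $\square$

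For $n=2$, Condition 3 is the only obstruction when the objective is strictly concave.

**Theorem 4.2.** *Let $n=2$, $A\prec0$ and $B,C\succ0$, and suppose that*

$$
\Delta:=\det\begin{pmatrix}A_{11}&A_{12}&A_{22}\\B_{11}&B_{12}&B_{22}\\C_{11}&C_{12}&C_{22}\end{pmatrix}\ne0.
$$

*The following are equivalent:*

(1) *$p_k\to d^*$ for all $a,b,d,\beta,\gamma$ satisfying Assumption 2.2;*

(2) *Condition 3 fails;*

(3) *$\Delta^2\le4\det A\,\det B\,\det C$.*

*When they hold, $\delta_k\to0$.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form with $\langle X,X\rangle=\det X$. The rays of $\operatorname{int}K$ form the hyperbolic plane, and those of $\partial K$ form its ideal boundary.

Let $N_1,N_2,N_3$ be the positive multiples of $-A,B,C$ with determinant $1$. The map $\sigma_i=\sigma_{N_i}$ extends from $\partial K$ to the linear map

$$
X\mapsto2\langle X,N_i\rangle N_i-X=(N_iJ)X(N_iJ)^T,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
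$$

This is the half-turn about $N_i$. Direct expansion gives $\operatorname{trace}(AJBJCJ)=\pm\Delta$. Hence the isometry $T=\sigma_1\sigma_2\sigma_3$ is hyperbolic exactly when (3) fails.

(1)$\Rightarrow$(2). Since $A\prec0$ and $B,C\succ0$, the boundary of $K$ meets $\{(1,\lambda,\mu):\lambda,\mu>0\}$. All boundary rays are extreme, so $\Gamma$ is not a polyhedron. If Condition 3 held, Theorem 4.1 would contradict (1).

(2)$\Rightarrow$(3). Suppose that $T$ is hyperbolic. It fixes the normal $X_1$ to its axis, scaled so that $\det X_1=-1$. Put $X_2=\sigma_3X_1$ and $X_3=\sigma_2X_2$, so that $X_1=\sigma_1X_3$. For some reals $t_i$,

$$
X_3+X_1=t_1N_1,\qquad X_2+X_3=t_2N_2,\qquad X_1+X_2=t_3N_3.
$$

These sums have nonnegative determinants, so $\langle X_i,X_j\rangle\ge1$ for $i\ne j$. Therefore $t_it_j\langle N_i,N_j\rangle\ge2$ for $i\ne j$. As $\langle N_i,N_j\rangle>0$, the $t_i$ have a common sign, which we may take to be positive. Each matrix $t_jN_j+t_kN_k-t_iN_i$ is twice one of the indefinite matrices $X_1,X_2,X_3$. So Condition 3 holds.

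(3)$\Rightarrow$(1). Now $T$ either fixes a point $z_1$ of the hyperbolic plane, or is parabolic and fixes an ideal point $z_1$. Let $\Theta$ be the triangle with vertices $z_1$, $z_2=\sigma_3z_1$ and $z_3=\sigma_2z_2$. Each side contains one of the points $N_i$ and is reversed by $\sigma_i$. The $N_i$ are not collinear, so $\Theta$ is nondegenerate.

Let $V$ be the union of the images of $\Theta$ under the group generated by the $\sigma_i$. Each image has another image adjacent to it across each side. If $\Theta$ is compact, successive adjacent triangles wind completely around each vertex. If $\Theta$ is ideal, the triangles $\Theta$, $\sigma_1\Theta$, $\sigma_1\sigma_2\Theta$ and $T\Theta$ lie side by side at $z_1$. Their images under the powers of $T$ then cover a horodisc at $z_1$, and the same holds at the other vertices.

In both cases $V$ contains the $\rho$-neighbourhood of $\Theta$ for some $\rho>0$. By invariance, $V$ contains its own $\rho$-neighbourhood, so it is the whole plane.

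The distance to the hyperbolic convex hull of $\Lambda$ is an invariant function. It is bounded on $\Theta$ if $\Theta$ is compact. If $\Theta$ is ideal, its vertices are parabolic fixed points and so belong to $\Lambda$; the distance then vanishes on $\Theta$. Hence the distance is bounded on the whole plane, which is impossible if $\Lambda$ omits an arc. So $\delta_k\to0$, and Proposition 2.4(i) applies. $\square$

**Example 4.3.** Let $t>1$ and

$$
A=-\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\begin{pmatrix}t&0\\0&1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\0&t\end{pmatrix}.
$$

Inequality (3) reads $(t^2-1)^2\le12t^2$. The iterated CQRs thus converge to the SDO bound for all admissible lower-order terms if and only if $t\le2+\sqrt3$.

**Example 4.4.** The hypothesis on $\operatorname{Null}(P)$ in Condition 2 cannot simply be dropped. Let $x^TAx=2x_1x_2$, $B=I$ and $P=\operatorname{diag}(1,0)$, with any $\kappa>1$.

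Here $\psi(-s)=-\varphi(s)$, so (3.1) gives $f(-f(s))=-s$. Pairing with $A$ exchanges $U(s)$ and $L(-s)$, and it generates nothing from $P$ or $Q$. The generated parameters therefore lie in finitely many orbits of $f$, and $\Lambda$ is countable. The set $\Gamma$ is defined by $(\lambda+\mu/\kappa)(\lambda+\mu)\ge1$ and $\lambda,\mu\ge0$, so Proposition 2.4(ii) applies.

### 4.1. Comparison with earlier results

The data-based exactness condition in [8, Sect. 4] needs a nonzero vector in $\operatorname{Null}(C)$, so it never applies when $C\succ0$. Moreover, by Lemma 2.3, the CQR of [8] uses only multipliers with $A+\lambda B\succeq0$. With the base of Theorem 3.4, repeating the same operation solves every instance of [8] that has independent Hessians and a positive definite optimal Lagrangian Hessian.

Finite convex quadratic or second-order cone descriptions of the SDO bound are known for simultaneously diagonalizable Hessians [2, 15] and, more generally, for polyhedral $\Gamma$ [15]. Theorems 3.3 and 3.4 need neither property.

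Results on aggregation, such as [4, 6], allow all suitable multipliers from the outset. Cutting-surface methods [5, 13] select multipliers by separation. If only the number $d^*$ is wanted, such adaptive choices avoid the exponential growth of $W_k$. Our results instead measure the strength of the pairwise operation itself, when no multipliers are supplied from outside the base.

## 5. CONCLUSIONS

We iterated the convexification step that underlies the CQR of (P). Under Assumptions 2.1 and 2.2, the limit can be the Lagrangian bound or can fall strictly below it. We gave sufficient conditions for each outcome for the CDT problem in every dimension, and an exact threshold for strictly concave objectives in the plane. We also showed that a suitable base always gives geometric convergence, for any number of constraints.

Two questions remain open. One is to find an exact criterion for the base $\{A,B,C\}$ when $n\ge3$. The other is to describe the behaviour of this base when $B$ is indefinite.
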